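\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\tod}{\xrightarrow{d}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[Linear combinations of extremes]{Every linear combination of the largest observations characterizes the extreme value domains of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix any nonzero linear combination of the $m$ largest observations of an i.i.d.\ sample, with coefficients of arbitrary signs. We prove that it has a nondegenerate limit law, after centering and scaling, if and only if the sample maximum has one. Nothing is assumed about the distribution or the norming constants. The theorems of Gnedenko and Smirnov are the case of one nonzero coefficient. We find all limit laws and their exact domains of attraction. The limit type determines the extreme value index, apart from an explicit coincidence between the indices $0$ and $-1$. The characterization also holds for measures of dispersion such as the standard deviation of the $m$ largest observations. In particular, the de Haan--Resnick statistic characterizes the domains of attraction through its law, although it does not do so through its consistency.
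\end{abstract}

\maketitle

\section{Introduction and results}\label{sec1}

Tails of Zipf or Pareto type are conveniently studied on the logarithmic scale. Let $X_1,X_2,\dots$ be independent with distribution function $F$, and let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of the first $n$. The usual model is that, for some $0<\alpha<\infty$,
\begin{equation}\label{rv}
\lim_{x\to\infty}\frac{1-F(\log tx)}{1-F(\log x)}=t^{-1/\alpha},\qquad t>0.
\end{equation}
Hill \cite{hill} and de Haan and Resnick \cite{hr} estimated $\alpha$ by
\[
H_n=\frac1k\sum_{i=1}^k(X_{n-i+1,n}-X_{n-k,n})
\quad\text{and}\quad
T_n=\frac{X_{n,n}-X_{n-k,n}}{\log k}.
\]
Mason \cite{mason} showed that consistency of $H_n$, for all $k\to\infty$ with $k/n\to0$, is equivalent to \eqref{rv}. Lo \cite{lo} pointed out that $T_n$ lacks this property. He also showed that $T_n$, suitably rescaled, has a limit law for many tails which violate \eqref{rv}, such as the normal tail. In \cite{lo2} he asked how many statistics are needed to characterize the domains of attraction. We show that one is enough if its law is used, and that any linear statistic of a fixed number of extremes will do.

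Such a statistic has a limit law when $F$ is in a domain of attraction; this is classical (see Weissman \cite{weissman}). The problem is the converse. It was solved by Gnedenko \cite{gnedenko} for the maximum and by Smirnov \cite{smirnov} for a single upper order statistic. Smid and Stam \cite{ss} and Bingham and Teugels \cite{bt} deduced regular variation from the convergence of quotients of extremes. Kevei and Mason \cite{km} and Ipsen, Maller and Resnick \cite[Theorem 5.1]{imr} did the same for ordered Poisson points. On the logarithmic scale these quotients are differences of two order statistics with no rescaling, so they can detect only \eqref{rv}. We allow arbitrary coefficients and unknown centering and scaling sequences, and all the domains of attraction appear. The proofs are in Section \ref{sec2}, and Section \ref{sec3} gives three examples.

We need some notation. Let $Q(u)=\inf\{x:F(x)\ge u\}$. Put $w(t)=Q(1-e^{-t})$ for $t\ge1$ and $w(t)=w(1)$ for $t<1$. Let $\Lambda_\gamma(x)=\exp(-(1+\gamma x)^{-1/\gamma})$ be the extreme value law of index $\gamma\in\R$, so that $\Lambda_0=\Lambda$ is the Gumbel law. By \cite[Theorem 1.1.6]{hf}, $F$ is in the domain of attraction $D(\Lambda_\gamma)$ if and only if, for some positive function $r$,
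\begin{equation}\label{erv}
\lim_{t\to\infty}\frac{w(t+x)-w(t)}{r(t)}=h_\gamma(x):=\frac{e^{\gamma x}-1}{\gamma},\qquad x\in\R,
\end{equation}
where $h_0(x)=x$. Write $\one=(1,\dots,1)$. We call $\Phi:\R^m\to\R$ \emph{admissible} in either of the following cases:
\begin{itemize}
\item[(L)] $\Phi(x)=c_1x_1+\dots+c_mx_m$, with real coefficients and $c_m\ne0$;
\item[(D)] $m\ge2$ and $\Phi$ is a seminorm whose null space is $\R\one$.
\end{itemize}
Let $E_1,E_2,\dots$ be independent standard exponential variables, and set $\Gamma_i=E_1+\dots+E_i$ and $\xi_i=-\log\Gamma_i$. Define
\[
S_n=\Phi(X_{n,n},\dots,X_{n-m+1,n}),\qquad
Z_\gamma=\Phi(h_\gamma(\xi_1),\dots,h_\gamma(\xi_m)).
\]

\begin{theorem}\label{t1}
Let $\Phi$ be admissible and let $F$ be any distribution function. The following are equivalent.
\begin{itemize}
\item[(i)] There are $a_n>0$, $b_n\in\R$ and a nondegenerate real random variable $Z$ such that $(S_n-b_n)/a_n\tod Z$.
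\item[(ii)] $F\in D(\Lambda_\gamma)$ for some $\gamma\in\R$.
\end{itemize}
In that case \eqref{erv} holds with $r(t)=\alpha a_{[e^t]}$ for some $\alpha>0$, the law of $Z$ is a translate of that of $\alpha Z_\gamma$, and
\begin{equation}\label{direct}
\frac{S_n-\Phi(\one)w(\log n)}{r(\log n)}\tod Z_\gamma .
\end{equation}
For {\rm(ii)} it suffices that {\rm(i)} hold along integers $n_j\uparrow\infty$ with $n_{j+1}/n_j\to1$.
\end{theorem}

Thus convergence of one projection of the vector of extremes forces convergence of the whole vector. The next theorem completes the description of the distributions attracted to each limit type.

\begin{theorem}\label{t2}
In case {\rm(L)} put $d_j=c_1+\dots+c_j$. For $\gamma\ne\gamma'$, the variables $Z_\gamma$ and $Z_{\gamma'}$ are of the same type if and only if $\{\gamma,\gamma'\}=\{-1,0\}$, $d_m=0$, and for some $\theta>0$ the lists $(d_j/j)_{j<m}$ and $(\theta d_j)_{j<m}$ agree up to order.
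\end{theorem}

\begin{corollary}\label{c1}
Let $\Phi$ be admissible. Then $S_n-b_n$ has a nondegenerate limit law for some $b_n$ if and only if \eqref{rv} holds for some $\alpha$. If $\Phi(\one)=0$, one may take $b_n=0$.
\end{corollary}

Applied to the logarithms of positive observations, this extends the converse theorems for quotients to all products $\prod_iX_{n-i+1,n}^{c_i}$.

\begin{corollary}\label{c2}
Fix $k\ge2$. Each of $T_n$ and $H_n$ has a nondegenerate limit law after norming if and only if $F\in D(\Lambda_\gamma)$ for some $\gamma$, and the limit type determines $\gamma$. In particular, the following are equivalent:
\begin{itemize}
\item[(i)] $F\in D(\Lambda)$;
\item[(ii)] $T_n$ can be normed to converge to the law $(1-e^{-x})^k$, $x>0$;
\item[(iii)] $H_n$ can be normed to converge to the gamma law of shape $k$.
\end{itemize}
\end{corollary}

\begin{corollary}[Particular cases]\label{c3}
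The equivalence in Theorem \ref{t1} holds for
\begin{itemize}
\item[1)] every spacing $X_{n-j,n}-X_{n-k,n}$ with fixed $0\le j<k$;
\item[2)] the sum of the $m$ largest observations;
\item[3)] the extrapolations $X_{n,n}+\theta(X_{n,n}-X_{n-k,n})$ with fixed $\theta$ and $k$;
\item[4)] the standard deviation of the $m\ge2$ largest observations, and the largest gap between neighbors among them.
\end{itemize}
\end{corollary}

\begin{remark}
Mercerian theorems for kernels that change sign need conditions on the Mellin transform of the kernel \cite[Chapter 5]{bgt}. Theorem \ref{t1} needs no such condition on the $c_i$. We borrow from that theory the passage to limit functions which satisfy an exact equation. When $\gamma\ne0$, these functions can be read from the tail of $Z$. The difficult case is $\gamma=0$. There we continue the moment generating function of the statistic, divided by that of $Z$, to all complex arguments, and show that an associated inverse Laplace transform changes sign at most $m-1$ times. This uses the standard count of zeros in a Chebyshev system \cite{ks}, followed by the tilting argument of the G\"artner--Ellis theorem \cite{dz}.
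\end{remark}

\section{Proofs of the results}\label{sec2}

We first deduce the corollaries. Theorem \ref{t1} is then obtained from four lemmas, and Theorem \ref{t2} is proved last.

\subsection*{Proof of the corollaries}
By inversion of regularly varying functions, \eqref{rv} is equivalent to $w(t+x)-w(t)\to\alpha x$ for all $x$. So \eqref{direct} gives the sufficiency in Corollary \ref{c1}. Conversely, Theorem \ref{t1} with $a_n=1$ gives $w(t+x)-w(t)\to\alpha h_\gamma(x)$. This limit is additive in $x$, so $\gamma=0$.

In Corollary \ref{c2} we have $m=k+1$. For $j\le k$, $d_j=1/\log k$ in the case of $T_n$ and $d_j=j/k$ in the case of $H_n$. In each case exactly one of the two lists in Theorem \ref{t2} is constant, so the type determines $\gamma$. By \eqref{z0} below, $Z_0$ is distributed as a multiple of $\sum_{j\le k}E_j/j\eqd\max_{j\le k}E_j$ for $T_n$, and as a multiple of $\Gamma_k$ for $H_n$.

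Each statistic in Corollary \ref{c3} is of the form (L) or (D). \qed

\subsection*{Reduction to Poisson points}
An admissible $\Phi$ is Lipschitz, $|\Phi|$ is a seminorm, and $\Phi(ax+b\one)=a\Phi(x)+b\Phi(\one)$ for $a>0$. Let $\mathbf u_1,\dots,\mathbf u_m$ be the unit vectors and $\mathbf v_j=\mathbf u_j+\dots+\mathbf u_m$. Let $l$ be the first coordinate on which $\Phi$ depends. The numbers
\[
\kappa_1=|\Phi(\mathbf u_l)|,\qquad \kappa_2=\max_j|\Phi(\mathbf v_j)|
\]
are positive. For a nondecreasing $W:\R\to\R$ put
\[
Y_W(t)=\Phi(W(t+\xi_1),\dots,W(t+\xi_m)).
\]
With $s=e^t$ we have $t+\xi_i=-\log(\Gamma_i/s)$, and $(\Gamma_i/s)_{i\le m}$ has density
\begin{equation}\label{dens}
s^me^{-su_m},\qquad 0<u_1<\dots<u_m .
\end{equation}

Let $U_{i,n}$ be uniform order statistics, so that $(X_{n-i+1,n})_i\eqd(Q(1-U_{i,n}))_i$. If $n=n(t)\sim e^t$, the density of $(e^tU_{i,n})_{i\le m}$ converges to \eqref{dens} with $s=1$. By Scheff\'e's lemma, the total variation distance between the laws of $S_{n(t)}$ and $Y_w(t)$ tends to zero. Hence \eqref{erv} implies \eqref{direct}. The variable $Z_\gamma$ is nondegenerate because $\Phi$ is constant on no open set. This proves that (ii) implies (i).

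Now assume (i). Take $n(t)=[e^t]$, or choose $n(t)\sim e^t$ among the $n_j$ if only a subsequence is given. With $a(t)=a_{n(t)}$ and $b(t)=b_{n(t)}$,
\begin{equation}\label{hyp}
(Y_w(t)-b(t))/a(t)\tod Z,\qquad t\to\infty .
\end{equation}
Put $w_t(x)=(w(t+x)-w(t))/a(t)$. Let $\K$ be the set of pointwise limits of sequences $w_{t_n}$ with $t_n\to\infty$. Its members are nondecreasing and vanish at $0$. We must show that $\K=\{\alpha h_\gamma\}$. Constants $C$ may change from line to line. In Lemmas \ref{l1}--\ref{l3} they do not depend on $W\in\K$.

\begin{lemma}\label{l1}
Every sequence $t_n\to\infty$ has a subsequence along which $w_{t_n}$ converges pointwise to a finite function. If $w_{t_n}\to W$, then for every $t$ the limit $A(t)=\lim a(t_n+t)/a(t_n)$ exists in $(0,\infty)$, and
\begin{equation}\label{exact}
Y_W(t)\eqd A(t)Z+B(t),\qquad
W^t:=\frac{W(t+\cdot)-W(t)}{A(t)}\in\K,
\end{equation}
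where $|B(t)|\le C$ for $|t|\le1$. There is $R\ge1$, independent of $W$, such that for all $t,h$
\begin{gather}
W(t+1)-W(t)\le CA(t),\qquad W(t+R)-W(t-R)\ge A(t)/C,\label{incr}\\
A(t+h)\le Ce^{C|h|}A(t).\label{slow}
\end{gather}
Inequality \eqref{slow} also holds for $a$ when $t$ and $t+h$ are large.
\end{lemma}

\begin{proof}
By \eqref{hyp}, suitable translates of $Y_{w_t}(0)$ converge in law to $Z$. We first show that $\delta_t=w_t(x)-w_t(-x)$ stays bounded as $t\to\infty$, for each $x>0$.

In case (L), let $\xi_m'$ be a conditionally independent copy of $\xi_m$ given $\xi_1,\dots,\xi_{m-1}$. Then $c_m(w_t(\xi_m)-w_t(\xi_m'))$ is a difference of two copies of $Y_{w_t}(0)$, so it is tight as $t\to\infty$. Since $\PP(\xi_m>x,\ \xi_m'<-x)>0$, $\delta_t$ stays bounded.

In case (D), equivalence of norms on $\R^m/\R\one$ gives
\begin{equation}\label{range}
(x_1-x_m)/C\le\Phi(x_1,\dots,x_m)\le C(x_1-x_m),\qquad x_1\ge\dots\ge x_m .
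\end{equation}
Cut $[-x,x]$ into $N>2C^2$ equal intervals. On one of them $w_t$ increases by at most $\delta_t/N$. So the events $Y_{w_t}(0)\le\delta_t/(2C)$ and $Y_{w_t}(0)\ge\delta_t/C$ both have probability bounded away from zero. Again $\delta_t$ stays bounded.

Helly's theorem now gives the first assertion. Also $\liminf_t(w_t(R)-w_t(-R))>0$ for some $R\ge1$, since otherwise some sequence $w_{t_n}$ would tend to zero and $Z$ would be degenerate. Hence, for $|h|\le1$ and large $t$,
\[
a(t+h)\le C\bigl(w(t+R+1)-w(t-R-1)\bigr)\le Ca(t).
\]
Iteration gives \eqref{slow} for $a$.

Let $w_{t_n}\to W$. Then $Y_{w_{t_n}}(t)\to Y_W(t)$ for every $t$, and the law of $Y_W(0)$ is a translate of that of $Z$. The laws \eqref{dens} are mutually absolutely continuous, so every $Y_W(t)$ is nondegenerate. The convergence of types theorem, applied to \eqref{hyp} along $t_n+t$, gives the limit $A(t)$ and the identity in \eqref{exact}. Moreover $W^t=\lim w_{t_n+t}$, and \eqref{incr} and \eqref{slow} follow by passing to the limit. They imply $|W(x)|\le Ce^{C|x|}$. So the variables $Y_W(t)$ with $W\in\K$ and $|t|\le1$ form a tight family, which bounds $B(t)$.
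\end{proof}

We distinguish cases according to whether one of the following holds for some $\varepsilon>0$, all large $t$ and all $h\ge0$:
\[
{\rm(H+)}\quad a(t+h)\ge C^{-1}e^{\varepsilon h}a(t),
\qquad\qquad
{\rm(H-)}\quad a(t+h)\le Ce^{-\varepsilon h}a(t).
\]

\begin{lemma}\label{l2}
Under {\rm(H$+$)} or {\rm(H$-$)} there is $\gamma\ne0$ such that every $W\in\K$ is a positive multiple of $h_\gamma$.
\end{lemma}

\begin{proof}
Put $\overline W(y)=W(y)-W(-\infty)$ under (H$+$), and $\overline W(y)=W(\infty)-W(-y)$ under (H$-$). Summing \eqref{incr} shows that $\overline W(y)$ is finite and within constant factors of $A(y)$ in the first case, and of $A(-y)$ in the second. In both cases $\overline W$ is nondecreasing, and
\begin{equation}\label{bar}
C^{-1}\le\overline W(0)\le C,\qquad
C^{-1}e^{\varepsilon h}\le\frac{\overline W(y+h)}{\overline W(y)}\le Ce^{Ch}\quad(h\ge0).
\end{equation}
We shall find a function $\zeta$, independent of $W$, such that for $0<\delta<1$
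\begin{equation}\label{sandwich}
(1-\delta)\overline W(y-\delta)\le\zeta(y)\le(1+\delta)\overline W(y+\delta),
\qquad y\ge y_\delta,\quad W\in\K .
\end{equation}
Realize $Z$ as $Y_W(0)-B(0)$. The $o$-terms below refer to $y\to\infty$ and are uniform in $W$.

Under (H$+$), let $\zeta(y)$ be the quantile of $|Z|/\kappa_1$ of order $1-e^{-ly}/l!$. We have
\[
\bigl|\,|Z|-\kappa_1\overline W(\xi_l)\bigr|\le C+C\overline W(\xi_{l+1}).
\]
By \eqref{bar}, the right side is $o(\overline W(y-1))$ outside the event $\{\xi_{l+1}>y-\sqrt y\}$, which has probability $o(e^{-ly})$. Since $\PP(\xi_l>y\pm\delta)\sim e^{\mp l\delta}e^{-ly}/l!$, we obtain \eqref{sandwich}.

Under (H$-$), let $\zeta(y)$ be the quantile of $|Z|/\kappa_2$ of order $1-\exp(-e^y)$. Put $x_i=\overline W(\log\Gamma_i)$ and $x_0=0$. Then $|Z|=|\Phi(x)|+O(1)$, and $x=\sum_j(x_j-x_{j-1})\mathbf v_j$ with nonnegative coefficients. Therefore $|Z|\le\kappa_2x_m+C$. Since $\PP(\Gamma_m>e^{y+\delta})<\exp(-e^y)$ for large $y$, the upper bound in \eqref{sandwich} follows.

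For the lower bound choose $j$ with $|\Phi(\mathbf v_j)|=\kappa_2$. The number of disjoint unit intervals in $[e^{y-\delta},e^{y-\delta/2}]$ tends to infinity. So on one of them, say $I$, the function $\overline W\circ\log$ increases by $o(\overline W(y-1))$. By \eqref{dens}, the event
\[
\{\Gamma_i\le1\text{ for }i<j,\quad \Gamma_i\in I\text{ for }j\le i\le m\}
\]
has probability at least $C^{-1}\exp(-e^{y-\delta/2})$, which exceeds $\exp(-e^y)$ for large $y$. On this event $|Z|\ge(\kappa_2-o(1))\overline W(y-\delta)$. This completes the proof of \eqref{sandwich}.

Fix $W$, $x$ and $h$. Take $t=x-y$ under (H$+$) and $t=y-x$ under (H$-$). Then $\overline{W^t}(y+h)=\overline W(x+h)/A(t)$. Apply \eqref{sandwich} to $W^t$ at the points $y$ and $y+h$, and let $y\to\infty$ and then $\delta\to0$. If $x$ and $x+h$ are continuity points of $\overline W$, we get
\[
\lim_{y\to\infty}\frac{\zeta(y+h)}{\zeta(y)}=\frac{\overline W(x+h)}{\overline W(x)}.
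\]
For every $h$ such an $x$ exists. So the left side exists for all $h$. It is positive, monotone and multiplicative, and hence equals $e^{\nu h}$ with $\nu$ independent of $W$. It follows that $\overline W(x)e^{-\nu x}$ is constant on the continuity points, and by monotonicity everywhere. By \eqref{bar}, $\nu>0$. The lemma holds with $\gamma=\nu$ under (H$+$) and $\gamma=-\nu$ under (H$-$).
\end{proof}

\begin{lemma}\label{l3}
If neither {\rm(H$+$)} nor {\rm(H$-$)} holds, then $A\equiv1$ for every $W\in\K$.
\end{lemma}

\begin{proof}
For every integer $L\ge1$, each of the inequalities
\begin{equation}\label{three}
\max_{0\le i\le L}\frac{a(t+i)}{a(t)}\le2,\qquad
\min_{0\le i\le L}\frac{a(t+i)}{a(t)}\ge\frac12,\qquad
\Delta_L(t):=\max_{0\le i\le L}\frac{a(t-i)}{a(t)}\le2
\end{equation}
holds for some arbitrarily large $t$; here $i$ runs through integers. Indeed, if the first failed for all large $t$, iteration and \eqref{slow} would give (H$+$). Failure of the second or third would likewise give (H$-$).

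Let $L\to\infty$ in the first inequality. We obtain a $W\in\K$ whose $A$ is bounded on $[0,\infty)$. For this $W$ we have $|Y_W(0)|\le C(1+|\xi_1|+\Gamma_m^C)$, so all moments of $Z$ are finite. The second inequality and \eqref{incr} give a $W\in\K$ with $W(p)\ge p/C$ for large $p$. The event that $\xi_l>p$ and $\xi_i\in[-1,0]$ for $l<i\le m$ has probability at least $e^{-lp}/C$. On it, $|Y_W(0)|\ge\kappa_1W(p)-C$. Thus
\begin{equation}\label{mom}
p/C\le\|Z\|_p<\infty\qquad\text{for large }p .
\end{equation}

Now take any $W\in\K$, $|t|\le1$ and a large integer $L$. Put $p=e^L$, $A_L=\max_{0\le i\le L}A(-i)\ge1$ and $W_+(x)=W(\max(x,0))$. By \eqref{incr} and \eqref{slow},
\[
|W(-x)|\le CLA_L(1+e^{x-L})^C,\qquad x\ge0 .
\]
Hence $|Y_W(t)-Y_{W_+}(t)|\le CLA_L(1+\Gamma_m/p)^C$. Since $\|\Gamma_m\|_q\le mq$ for $q\ge1$, \eqref{exact} gives
\begin{equation}\label{plus}
\bigl|\,\|Y_{W_+}(t)\|_p-A(t)\|Z\|_p\bigr|\le CLA_L .
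\end{equation}
The variable $Y_{W_+}(t)$ is a fixed function of those points $\Gamma_i/s$, $i\le m$, which lie below $1$. Where there are exactly $j<m$ such points, their density is $s^je^{-s}$. Where there are $m$, it is $s^me^{-su_m}$ with $u_m<1$. For $|t|\le1$ these densities are within constant factors of one another, so
\[
C^{-1/p}\|Y_{W_+}(0)\|_p\le\|Y_{W_+}(t)\|_p\le C^{1/p}\|Y_{W_+}(0)\|_p .
\]
Together with \eqref{mom} and \eqref{plus} this gives $|A(t)-1|\le CLA_L/p$. Since $A(t)$ is bounded away from zero,
\begin{equation}\label{contract}
|\log A(t)|\le\eta_LA_L\quad(|t|\le1),\qquad \eta_L:=CLe^{-L}.
\end{equation}

We transfer this bound to $a$. Fix $L$ so large that $e^{5L\eta_L}\le2$. By the subsequence property in Lemma \ref{l1},
\[
|\log(a(t+1)/a(t))|\le\eta_L(\Delta_L(t)+1)
\]
for all $t$ beyond some point. By \eqref{three}, choose $t_0$ beyond that point with $\Delta_L(t_0)\le2$. Suppose that $\Delta_L(t_0+j)\le4$ for $0\le j<n$. Then each unit step from $t_0$ to $t_0+n$ changes $\log a$ by at most $5\eta_L$. Hence $\Delta_L(t_0+n)\le2e^{5L\eta_L}\le4$, and by induction this holds for all $n$.

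By \eqref{slow}, $\Delta_L(t)\le C$ for all large real $t$, with $C$ independent of $L$. So $A_L\le C$ for every $W\in\K$ and all large $L$. Letting $L\to\infty$ in \eqref{contract} gives $A=1$ on $[-1,1]$. The same is true for every shift $W^t$, so $A\equiv1$.
\end{proof}

\begin{lemma}\label{l4}
Let $W$ be nondecreasing and satisfy \eqref{incr} with $A\equiv1$. If the laws of $Y_W(t)$, $t\in\R$, are translates of one another, then $W$ is affine.
\end{lemma}

\begin{proof}[Proof in case {\rm(L)}]
Put $\sigma_j=c_j+\dots+c_m$. Changing the sign of $\Phi$ if necessary, assume $\sigma_1\ge0$. Let $V(u)=W(-\log u)$, so that $|V(u)|\le C(1+|\log u|)$. Define
\[
f(s)=\EE\, Y_W(\log s)=\EE\sum_ic_iV(\Gamma_i/s).
\]
By \eqref{incr}, $f(s)=\sigma_1W(\log s)+O(1)$. Thus $f$ is bounded if $\sigma_1=0$. If $\sigma_1>0$, then $f(0+)=-\infty$, $f(\infty)=\infty$, and $f(s)=O(\log s)$ at infinity. Steps 1--3 show that $f$ is affine in $\log s$, and Step 4 deduces that $W$ is affine.

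For $z\in\mathbb C$, let $\mathcal N_z(V)$ be the space of functions $J=e^{zc_mV}G_m$ on $(0,\infty)$, where $G_1,\dots,G_m$ are locally absolutely continuous and
\begin{equation}\label{system}
G_1'=0,\qquad G_{j+1}'=e^{zc_jV}G_j\quad\text{a.e.}\qquad(1\le j<m).
\end{equation}
The values $G_j(1)$ can be prescribed freely, and $J=0$ a.e.\ forces every $G_j$ to vanish. So $\mathcal N_z(V)$ has dimension $m$. Iterated integrals from $1$ give a basis which is entire in $z$, and each member is bounded by a multiple of a power of $u+1/u$. For real $z$ and real solutions, $G_j$ has a zero strictly between any two zeros of $G_{j+1}$. By induction,
\begin{equation}\label{zeros}
G_j\text{ vanishes identically or has at most }j-1\text{ zeros.}
\end{equation}

\medskip\noindent\textbf{Step 1.} \emph{For every $\lambda>0$ there is a real $J_{-\lambda}\in\mathcal N_{-\lambda}(V)$ such that}
\begin{equation}\label{laplace}
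s^{-m}e^{-\lambda f(s)}=\int_0^\infty e^{-su}J_{-\lambda}(u)\,du,\qquad s>0,
\end{equation}
\emph{the integral being absolutely convergent.}

By hypothesis, $M(z)=\EE\exp\{z(Y_W(\log s)-f(s))\}$ does not depend on $s$. It is finite and nonzero for $|z|\le\varepsilon$, if $\varepsilon$ is small. For such $z$, \eqref{dens} gives
\begin{equation}\label{mgf}
M(z)\,s^{-m}e^{zf(s)}=\int_0^\infty e^{-su}I_z(u)\,du .
\end{equation}
Here $I_z$ is the member of $\mathcal N_z(V)$ with $G_1=1$ and $G_{j+1}(u)=\int_0^ue^{zc_jV}G_j$.

The integral defining $f$ is holomorphic in $\re s>0$, and \eqref{mgf} persists there. Put $\rho=\re s$. Since $|I_z|\le I_{\re z}$,
\[
\bigl|e^{z(f(s)-f(\rho))}\bigr|\le C(|s|/\rho)^m,\qquad |z|=\varepsilon .
\]
The argument of $z$ is arbitrary, so
\begin{equation}\label{logbound}
|f(s)-f(\rho)|\le C+C\log(|s|/\rho).
\end{equation}
Consequently, for \emph{every} $z\in\mathbb C$, the function $s^{-m}e^{zf(s)}$ is polynomially bounded in each half-plane $\re s\ge\rho_0>0$, locally uniformly in $z$. A holomorphic function with such bounds is the Laplace transform of a distribution $\mathcal T_z$ supported in $[0,\infty)$ \cite[Chapter VIII]{schwartz}. On a test function $\varphi$ it is given by
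\[
\mathcal T_z(\varphi)=\frac1{2\pi i}\int_{\re s=1}s^{-m}e^{zf(s)}\int e^{su}\varphi(u)\,du\,ds,
\]
which is entire in $z$. For real $z$ the distribution is real.

Apply $\mathcal T_z$ and the $m$ basis functions of $\mathcal N_z(V)$ to any $m+1$ test functions on $(0,\infty)$. The resulting determinant is entire in $z$. By \eqref{mgf} it vanishes for small $z$, and so it vanishes for all $z$. The basis functions are independent for every $z$. Therefore $\mathcal T_z$ agrees on $(0,\infty)$ with some $J_z\in\mathcal N_z(V)$.

It remains to examine the origin when $z=-\lambda$. A distribution supported at $0$ is annihilated by a power of $u$. So for large $N$ the distribution $u^N\mathcal T_{-\lambda}$ is the locally integrable function $u^NJ_{-\lambda}$, and
\[
\int_0^\infty e^{-su}u^NJ_{-\lambda}(u)\,du
=\Bigl(-\frac d{ds}\Bigr)^N\bigl[s^{-m}e^{-\lambda f(s)}\bigr]=O(s^{-m-N}),\qquad s\to\infty .
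\]
The last bound follows from Cauchy's estimate on the disc of center $s$ and radius $s/2$, using \eqref{logbound} and the fact that $f$ is bounded below at infinity. By \eqref{zeros}, $J_{-\lambda}$ has constant sign near $0$, and the rest of the integral is exponentially small. Hence $\int_0^\delta u^N|J_{-\lambda}|=O(\delta^{m+N})$ as $\delta\to0$. Summing over dyadic intervals shows that $J_{-\lambda}$ is integrable at $0$. The two sides of \eqref{laplace} have the same $N$th derivative and both vanish at infinity, so they are equal.

\medskip\noindent\textbf{Step 2.} \emph{The function $f$ is nondecreasing and concave. If $\sigma_1=0$, it is constant.}

We may suppose that $f$ is not constant. Then $f'$ is not constant either, because $f(s)=O(\log s)$. Put $K_\lambda(u)=\lambda J_{-\lambda}(\lambda u)$. By \eqref{zeros} there is a real polynomial $P_\lambda$ of degree less than $m$, with coefficient vector of norm one, such that $P_\lambda K_\lambda\ge0$. Let $\lambda\to\infty$ along any sequence for which $P_\lambda$ has a limit $P$; necessarily $P\ne0$. By \eqref{laplace},
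\begin{align*}
\int_0^\infty e^{-\lambda su}P_\lambda(u)K_\lambda(u)\,du
&=P_\lambda\Bigl(-\frac1\lambda\frac d{ds}\Bigr)\bigl[s^{-m}e^{-\lambda f(s)}\bigr]\\
&=s^{-m}e^{-\lambda f(s)}\bigl(P(f'(s))+o(1)\bigr).
\end{align*}
The zeros of the analytic function $P\circ f'$ are isolated. Away from them,
\begin{equation}\label{ld}
\frac1\lambda\log\int_0^\infty e^{-\lambda su}P_\lambda(u)K_\lambda(u)\,du\longrightarrow-f(s).
\end{equation}
The left side is nonincreasing and convex in $s$, and $f$ is continuous. So \eqref{ld} holds for all $s>0$, and $f$ is nondecreasing and concave. If $\sigma_1=0$, the argument also applies to $-\Phi$. Then $-f$ is nondecreasing as well, and $f$ is constant.

\medskip\noindent\textbf{Step 3.} \emph{If $\sigma_1>0$, then $sf'(s)$ is constant.}

By Step 2, analyticity, and the behavior of $f$ at $0$ and $\infty$, the derivative $f'$ is a decreasing homeomorphism of $(0,\infty)$. Put
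\[
\psi(u)=\inf_{s>0}(su-f(s)).
\]
Then $\psi$ is continuously differentiable, and $\psi'>0$ is the inverse function of $f'$. The functions $V_\lambda(u)=V(\lambda u)-V(\lambda)$ are monotone and locally uniformly bounded, so they have pointwise limits along sequences $\lambda\to\infty$.

\smallskip\noindent\emph{Claim. If $\widetilde V$ is such a limit, then every open interval in $(0,\infty)$ contains an open interval on which $\psi+\sigma_j\widetilde V$ is constant, for some $j$.}
\smallskip

After multiplying the solutions of \eqref{system} by constants, we see that $K_\lambda\in\mathcal N_{-\lambda}(V_\lambda)$. So we may write
\[
K_\lambda=e^{-\lambda c_mV_\lambda}G_{m,\lambda},\qquad
G_{j,\lambda}'=e^{-\lambda c_{j-1}V_\lambda}G_{j-1,\lambda},\qquad G_{1,\lambda}'=0 .
\]
Pass to a subsequence along which $P_\lambda\to P$ and the boundedly many zeros in \eqref{zeros} converge in $[0,\infty]$. The given interval then contains an open interval $I$ on which $P$ has no zero and each $G_{j,\lambda}$, for large $\lambda$, is either free of zeros or identically zero. The functions $\lambda^{-1}\log|G_{j,\lambda}|$ are therefore monotone on $I$. Along a further subsequence they converge pointwise to monotone functions $g_j:I\to[-\infty,\infty]$.

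Let $I_0$ be the dense set of points of $I$ at which $\widetilde V,g_1,\dots,g_m$ are all continuous. On $[u-\delta,u+\delta]$ a monotone function lies between its values at the endpoints. Hence, for $u\in I_0$,
\begin{equation}\label{local}
\lim_{\delta\downarrow0}\ \limsup_{\lambda}\ \frac1\lambda\log\int_{u-\delta}^{u+\delta}e^{-\lambda c_jV_\lambda}|G_{j,\lambda}|\,dv=g_j(u)-c_j\widetilde V(u).
\end{equation}

Let $u\in I_0$ and $s=\psi'(u)$. Consider the probability measures proportional to $e^{-\lambda sv}P_\lambda(v)K_\lambda(v)\,dv$. By Markov's inequality and \eqref{ld}, the mass of $\{v>u+\delta\}$ is at most
\[
\exp\bigl\{\lambda\bigl(f(s)-f(s-\eta)-\eta(u+\delta)+o(1)\bigr)\bigr\},\qquad 0<\eta<s .
\]
Since $f'(s)=u$, this tends to zero if $\eta$ is small. The set $\{v<u-\delta\}$ is treated in the same way, with $s+\eta$. So \eqref{ld} remains true when the integral is restricted to $[u-\delta,u+\delta]$. Since $P(u)\ne0$, comparison with \eqref{local} gives $g_m(u)-c_m\widetilde V(u)=su-f(s)=\psi(u)$. This is the case $j=m$ of
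\begin{equation}\label{descent}
g_j=\psi+\sigma_j\widetilde V\quad\text{on }I_0 .
\end{equation}

Suppose that \eqref{descent} holds for some $j$, so that $g_j$ is finite. If $g_j$ is constant on an open interval, the claim follows, because $\psi$ is continuous and $\widetilde V$ is monotone. This is always the case for $j=1$. Otherwise $j\ge2$ and $g_j$ is strictly monotone. Then, for $u\in I_0$ and small $\delta$,
\[
\frac1\lambda\log\int_{u-\delta}^{u+\delta}|G_{j,\lambda}'|\,dv
=\frac1\lambda\log\bigl|G_{j,\lambda}(u+\delta)-G_{j,\lambda}(u-\delta)\bigr|
\longrightarrow\max_\pm g_j(u\pm\delta).
\]
By \eqref{local}, $g_{j-1}-c_{j-1}\widetilde V=g_j$ on $I_0$, which is \eqref{descent} for $j-1$. Descending induction proves the claim. The $\sigma_j$ it provides is nonzero, since $\psi'>0$.

Fix one limit $\widetilde V$, taken along $\lambda_n$, and let $x>0$. Then $\widetilde V(x\,\cdot)-\widetilde V(x)$ is the limit along $x\lambda_n$. Applying the claim to the two limits in turn, we find an interval on which both
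\[
\psi(u)+\sigma_i\widetilde V(u)\qquad\text{and}\qquad\psi(u/x)+\sigma_j\widetilde V(u)
\]
are constant. There $\psi'(u/x)=\theta x\psi'(u)$, with $\theta=\sigma_j/\sigma_i>0$. Equivalently,
\[
f'(\theta xs)=f'(s)/x
\]
on an interval of values of $s$, and hence for all $s>0$ by analyticity. Taking $s=1$ gives $\theta=\psi'(f'(1)/x)/x$. This is a continuous function of $x$ which takes finitely many values and equals $1$ at $x=1$. So $\theta=1$ for all $x$, and $f'(x)=f'(1)/x$.

\medskip\noindent\textbf{Step 4.} \emph{The function $W$ is affine.}

We now know that $f(s)=\beta\log s+\beta_0$, with $\beta=0$ if $\sigma_1=0$. By \eqref{mgf} and uniqueness of Laplace transforms, for small real $z$,
\[
e^{zc_mV(u)}G_m(u)=I_z(u)=k(z)u^{m-1-\beta z}\quad\text{a.e.},
\]
where $k(z)>0$ and the $G_j$ are the positive functions defining $I_z$. Take $z\neq0$. The monotone function $V$ agrees a.e.\ with a continuous function, so it is continuous and the identity holds everywhere. If $V\in C^n$, then $G_m\in C^{n+1}$ by \eqref{system}, and hence $V\in C^{n+1}$. Thus $V$ is smooth.

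Put $u=e^{-t}$, $\omega=W'$ and $\partial=d/dt$. Solving \eqref{system} downwards from $j=m$ gives $G_j=k(z)u^{j-1-\beta z}e^{-z\sigma_jW(t)}\Pi_j(t,z)$, where
\begin{equation}\label{pi}
\Pi_m=1,\qquad \Pi_j=(j-\beta z+z\sigma_{j+1}\omega-\partial)\,\Pi_{j+1}.
\end{equation}
Each $\Pi_j$ is a polynomial in $z$. Since $G_1=1$,
\begin{equation}\label{last}
e^{z(\beta t-\sigma_1W(t))}\,\Pi_1(t,z)=1/k(z).
\end{equation}

Suppose that $\sigma_1>0$, and compare \eqref{last} at two values of $t$. The function $z\mapsto e^{\delta z}$ is rational on an interval only if $\delta=0$. So $\beta t-\sigma_1W(t)$ is constant, as required.

Suppose that $\sigma_1=0$. Then $m\ge2$, $\beta=0$, and $\Pi_1$ does not depend on $t$. In particular its coefficient of $z$,
\[
\sum_{j=1}^{m-1}\sigma_{j+1}\frac{(m-1)!}{j!}\prod_{i=1}^{j-1}(i-\partial)\,\omega ,
\]
is constant. This differential operator is nonzero because $\sigma_m=c_m\ne0$, so $\omega$ is an exponential polynomial. Its translates span a finite-dimensional space, on which the norms of $L^\infty[0,1]$ and $L^1[0,1]$ are equivalent. Since $\omega\ge0$ and $\int_t^{t+1}\omega\le C$, the function $\omega$ is bounded on $\R$. It is therefore a finite sum of terms $p_\nu e^{i\nu t}$ with $\nu$ real and $p_\nu\neq0$.

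If $\omega$ is not constant, its largest frequency $\nu$ is positive. Let $q\ge1$ be the number of nonzero terms among $\sigma_2,\dots,\sigma_m$, and take $z\neq0$. In \eqref{pi}, a factor with $\sigma_{j+1}\ne0$ raises the largest frequency by $\nu$ and multiplies its coefficient by $z\sigma_{j+1}p_\nu$. A factor with $\sigma_{j+1}=0$ keeps the largest frequency $\nu'$ and multiplies its coefficient by $j-i\nu'\ne0$. So $e^{iq\nu t}$ occurs in $\Pi_1$ with a nonzero coefficient, a contradiction. Hence $\omega$ is constant.
\end{proof}

\begin{proof}[Proof in case {\rm(D)}]
With positive probability, all the points $t+\xi_i$, $i\le m$, lie in a given neighborhood of a continuity point of $W$. So every $Y_W(t)$ has essential infimum $0$, and these variables all have the same law $\mu$. By \eqref{dens} and uniqueness of Laplace transforms, the conditional law given $t+\xi_m=x$ is also $\mu$ for almost every $x$. That is, for almost every $x$,
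\[
\Phi\bigl(W(x+E_{(1)}),\dots,W(x+E_{(m-1)}),W(x)\bigr)\quad\text{has law }\mu ,
\]
where $E_{(1)}>\dots>E_{(m-1)}$ are $E_1,\dots,E_{m-1}$ in decreasing order.

Take such an $x$ at which $W$ has a finite derivative, and substitute $E_{(i)}=\varepsilon y_i$. As $\varepsilon\to0$,
\[
\frac{\mu[0,\varepsilon]}{\varepsilon^{m-1}}\longrightarrow
\frac{(m-1)!\,\operatorname{vol}\{y_1>\dots>y_{m-1}>0:\Phi(y,0)\le1\}}{W'(x)^{m-1}} .
\]
For $W'(x)>0$ this follows by dominated convergence, since \eqref{range} and monotonicity confine $y$ to a bounded set. For $W'(x)=0$ the limit is infinite by Fatou's lemma. The volume is positive and finite. Hence $W'$ is a.e.\ equal to a constant, and $\mu[0,\varepsilon]\ge\varepsilon^{m-1}/C$ for small $\varepsilon$.

On the other hand, for almost every $x$, \eqref{range} shows that $W(x+h)-W(x)>C\varepsilon$ implies $\mu[0,\varepsilon]\le\PP(E_{(1)}<h)\le h^{m-1}$. Therefore $W(x+h)-W(x)\le Ch$ for almost every $x$ and all $h$ below a fixed bound. Being monotone, $W$ is Lipschitz, and so it is affine.
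\end{proof}

\subsection*{End of the proof of Theorem \ref{t1}}
By Lemmas \ref{l2}--\ref{l4}, there is one $\gamma$ such that every $W\in\K$ equals $\alpha h_\gamma$ for some $\alpha>0$. By \eqref{exact} at $t=0$, the law of $\alpha Z_\gamma$ is a translate of that of $Z$. This determines $\alpha$. So $\K$ has one element, and Lemma \ref{l1} gives $w_t\to\alpha h_\gamma$ pointwise. This is \eqref{erv} with $r=\alpha a$. \qed

\subsection*{Proof of Theorem \ref{t2}}
For $\gamma\ne0$, apply \eqref{sandwich} to a distribution in $D(\Lambda_\gamma)$, normed as in \eqref{direct}. Then $W=h_\gamma$ and $Z=Z_\gamma$, and as $x\to\infty$ we get
\[
-\log\PP(|Z_\gamma|>x)\sim(l/\gamma)\log x\quad(\gamma>0),\qquad
-\log\PP(|Z_\gamma|>x)\asymp x^{1/|\gamma|}\quad(\gamma<0).
\]
Also $-\log\PP(|Z_0|>x)\asymp x$. Indeed $Z_0$ has a finite exponential moment, and the event used for \eqref{mom} gives the opposite bound. These relations are unaffected by affine maps. So two different indices can give the same type only if they are $-1$ and $0$.

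The variables $j(\xi_j-\xi_{j+1})$, $j<m$, are independent, standard exponential and independent of $\xi_m$. Summation by parts gives
\begin{equation}\label{z0}
\EE e^{i\tau Z_0}=\frac{\Gamma(m-i\tau d_m)}{\Gamma(m)}\prod_{j<m}\Bigl(1-\frac{i\tau d_j}j\Bigr)^{-1}.
\end{equation}
On the other hand, $Z_{-1}=d_m-\sum_{j\le m}\sigma_jE_j$. If $d_m\ne0$, the characteristic function of $Z_0$ decays exponentially and that of $Z_{-1}$ does not, so the types differ. If $d_m=0$, then $\sigma_1=0$ and $\sigma_{j+1}=-d_j$, so that $\EE e^{i\tau Z_{-1}}=\prod_{j<m}(1-i\tau d_j)^{-1}$. Both characteristic functions are now rational. Hence $Z_0\eqd\theta Z_{-1}+b$ holds exactly when $b=0$ and the poles agree with multiplicity. This is the stated condition. \qed

\section{Illustrations}\label{sec3}

\noindent 1) \textbf{Mason's distribution.} Let $Q(1-2^{-j})=j$ for $j=0,1,\dots$, with linear interpolation. This is the example, taken from \cite{mason}, with which Lo \cite[Remark 1]{lo} showed that $T_n$ can be consistent without \eqref{rv}. Here $w(t)-t/\log2$ is periodic and nonconstant for $t\ge1$, so \eqref{erv} fails. By Theorem \ref{t1}, no admissible statistic has a nondegenerate limit under any norming. Along $n=2^j$, however, the reduction to Poisson points shows that $S_n-j\Phi(\one)$ has a nondegenerate limit. So the condition $n_{j+1}/n_j\to1$ cannot be weakened to boundedness of these ratios.

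\medskip\noindent 2) \textbf{An oscillation invisible in the mean.} Let
\[
S_n=2X_{n,n}-3X_{n-1,n}+2X_{n-2,n},
\]
and let $F$ be the law of $E_1+\sin E_1$. Again \eqref{erv} fails. For these coefficients,
\[
\sum_jc_j\,\EE e^{z\xi_j}=(1+z^2)\,\Gamma(1-z),
\]
which vanishes at $z=\pm i$. Hence the sine contributes $o(1)$ to $\EE S_n$, and $\EE S_n-\log n$ converges. By Theorem \ref{t1}, $S_n$ nevertheless has no nondegenerate limit law under any norming. So the theorem does not follow from a linear Mercerian theorem for the mean.

\medskip\noindent 3) \textbf{Two domains with one limit type.} Let
\[
S_n=(X_{n,n}-X_{n-1,n})+2(X_{n-3,n}-X_{n-4,n}).
\]
Then $Z_0\eqd E_1+E_2/2$ and $Z_{-1}\eqd E_1+2E_2$ are of the same type. By Theorems \ref{t1} and \ref{t2}, the distributions attracted to this type are exactly those in $D(\Lambda)\cup D(\Lambda_{-1})$. They include both the normal and the uniform law. The special role of these two indices for extreme spacings is discussed by Nagaraja, Bharath and Zhang \cite{nbz}.

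\section{Conclusions}\label{sec4}

Limit theorems for statistics of the largest observations usually begin by assuming a domain of attraction. For every linear statistic of a fixed number of extremes, and for every measure of dispersion of the form (D), this assumption is also necessary. The norming constants and the limit laws are then the familiar ones.

For the de Haan--Resnick statistic with fixed $k\ge2$, the limit type $(1-e^{-x})^k$ holds on the Gumbel domain and nowhere else. This identifies exactly the null hypothesis under which that law can serve as a reference for a test. The results concern a fixed number of extremes and make no assertion about statistics in which this number grows with $n$.

\begin{thebibliography}{99}

\bibitem{bgt} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{bt} N. H. Bingham and J. L. Teugels, Conditions implying domains of attraction, in \emph{Proceedings of the Sixth Conference on Probability Theory (Bra\c sov, 1979)}, Bucharest, 1981, 23--34.

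\bibitem{dz} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{gnedenko} B. V. Gnedenko, Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire, \emph{Ann. of Math.} 44 (1943), 423--453.

\bibitem{hf} L. de Haan and A. Ferreira, \emph{Extreme Value Theory: An Introduction}, Springer, 2006.

\bibitem{hr} L. de Haan and S. I. Resnick, A simple asymptotic estimate for the index of a stable distribution, \emph{J. Roy. Statist. Soc. Ser. B} 42 (1980), 83--87.

\bibitem{hill} B. M. Hill, A simple general approach to inference about the tail of a distribution, \emph{Ann. Statist.} 3 (1975), 1163--1174.

\bibitem{imr} Y. Ipsen, R. Maller and S. Resnick, Ratios of ordered points of point processes with regularly varying intensity measures, arXiv:1707.09653.

\bibitem{ks} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems}, Interscience, 1966.

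\bibitem{km} P. Kevei and D. M. Mason, The limit distribution of ratios of jumps and sums of jumps of subordinators, \emph{ALEA} 11 (2014), 631--642.

\bibitem{lo} G. S. Lo, The weak limiting behavior of the de Haan--Resnick estimator of the exponent of a stable distribution, arXiv:1405.6751.

\bibitem{lo2} G. S. Lo, How many statistics are needed to characterize the univariate extremes, arXiv:1201.5962.

\bibitem{mason} D. M. Mason, Laws of large numbers for sums of extreme values, \emph{Ann. Probab.} 10 (1982), 754--764.

\bibitem{nbz} H. N. Nagaraja, K. Bharath and F. Zhang, Spacings around an order statistic, \emph{Ann. Inst. Statist. Math.} 67 (2015), 515--540.

\bibitem{schwartz} L. Schwartz, \emph{Th\'eorie des distributions}, Hermann, 1966.

\bibitem{ss} B. Smid and A. J. Stam, Convergence in distribution of quotients of order statistics, \emph{Stochastic Process. Appl.} 3 (1975), 287--292.

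\bibitem{smirnov} N. V. Smirnov, Limit distributions for the terms of a variational series, \emph{Trudy Mat. Inst. Steklov} 25 (1949).

\bibitem{weissman} I. Weissman, Estimation of parameters and large quantiles based on the $k$ largest observations, \emph{J. Amer. Statist. Assoc.} 73 (1978), 812--815.

\end{thebibliography}
\end{document}
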